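\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=red,hypertexnames=false]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{theorem}[equation]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title[Uniqueness sets and the denoising problem]{Uniqueness sets for absolutely convergent Taylor series and the denoising problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A stable causal linear system in discrete time is described by a transfer function with absolutely convergent Taylor series. To identify the system from noisy values of this function, one has to know on which sets such functions can vanish. We prove that the closed subsets of the unit circle which are uniqueness sets for absolutely convergent Taylor series form a complete coanalytic family. Hence no Borel condition describes them, even among the sets of zero Hausdorff content for a prescribed gauge. We apply this to independent, identically distributed, absolutely continuous noise with mean zero. The sampling sequences on the circle for which such noise can be removed with probability one do not form a Borel set. Moreover, for every countable ordinal $\beta\ge1$ there is a sequence on the circle for which the transfer function can be restored by $\beta+1$ successive passages to the limit, but not by $\beta$.
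\end{abstract}

\maketitle

\section{Introduction.}

Vagharshakyan \cite{V} asked at which points $z_n$ a transfer function should be measured so that additive noise can be removed with probability one. He connected this question with uniqueness theorems in which $f(z_n)\to0$ forces $f\equiv0$, and gave a sufficient condition, in terms of Hausdorff content, for functions with a finite weighted Dirichlet integral. Here we study both questions for the transfer functions of all stable causal systems, those which take bounded inputs to bounded outputs. These functions form the algebra $A^+$ of absolutely convergent Taylor series.

The study of boundary zero sets of $A^+$ goes back to Carleson \cite{C}. He showed that closed null sets of finite entropy are zero sets, and that some closed null sets are uniqueness sets. Further conditions and examples can be found in \cite{KK,Ka,ESZ}. For subsets of the open disk there is a criterion in terms of moments of measures \cite{ACP}.

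We prove that on the circle no criterion of any of these types exists: the uniqueness sets form a complete coanalytic family (Theorem \ref{main}). So they cannot be described by a Borel condition, nor by the existence of a gauge function, a measure or a similar object with a Borel property. The same holds for the sequences in the open disk along which no nonzero $f\in A^+$ tends to zero. We then show that the denoising problem for points on the circle has no Borel criterion either, and that restoring the function may require transfinitely many limits (Theorem \ref{noise}).

The closest earlier results concern trigonometric series. Solovay and Kaufman proved that the closed sets of uniqueness in Cantor's sense form a complete coanalytic family, and Kechris and Solovay proved the same for sets of synthesis; see \cite{Kf2,KL}. In the theorem of Solovay and Kaufman the coanalytic family consists of the small sets, while here it consists of the large ones, and all the sets we construct are sets of multiplicity. Katznelson and McGehee \cite{KM} found sets on which pseudomeasures are reached from measures only after transfinitely many weak-star limits. Our building block comes from the method of K\"orner \cite{Ko} and Kaufman \cite{Kf1}, in the form with averaged Riesz products used by Lev and Olevskii \cite{LO}. Esterle \cite{E} applied Kaufman's method to closed ideals of $A^+$. The new step is to arrange such blocks along a tree, so that an infinite branch produces a vanishing Taylor series and the absence of branches produces a reconstruction formula.

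\section{Auxiliary results}

We write $\D$ for the open unit disk and $\T$ for the unit circle. Integrals over $\T$ are taken with respect to normalized arc length unless another measure is shown. Smooth means infinitely differentiable.

\begin{definition}
A \emph{gauge} is a continuous nondecreasing function $h$ on $[0,\infty)$ with $h(0)=0$. The Hausdorff content of $E\subset\T$ is $M_h(E)=\inf\sum h(|I_k|)$, where the infimum is over all countable covers of $E$ by arcs $I_k$.
\end{definition}

\begin{definition}
Let $A$ be the algebra of continuous functions on $\T$ with $\|f\|_A=\sum|\hat f(n)|<\infty$. Its subalgebra $A^+$ consists of the functions with $\hat f(n)=0$ for $n<0$, which we extend analytically to $\D$. A closed set $E\subset\T$ is a \emph{uniqueness set} if no nonzero $f\in A^+$ vanishes on $E$. Otherwise it is a \emph{zero set}.
\end{definition}

The dual of $A$ is the space $PM$ of pseudomeasures, with $\hat S(n)=\langle S,z^{-n}\rangle$ and $\|S\|_{PM}=\sup|\hat S(n)|$. Measures and integrable functions act on $A$ by integration. We shall often use the inequalities
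\[
\|g\|_{PM}\le\|g\|_{L^1},\qquad \|\varphi S\|_{PM}\le\|\varphi\|_A\|S\|_{PM}.
\]
Smooth functions satisfy $\|\varphi\|_A\le\|\varphi\|_\infty+2\|\varphi'\|_\infty$. Therefore, if $\sigma$ is smooth and $|\sigma|\le1/2$, then
\begin{equation}\label{powers}
\|\sigma^a\bar\sigma^b\|_A\to0\qquad\text{as } a+b\to\infty.
\end{equation}
Here and below $a,b$ are nonnegative integers. In particular, the functions $\sigma^a\bar\sigma^b$ form a relatively compact subset of $A$.

\begin{definition}
A subset of a Polish space is \emph{analytic} if it is the projection of a Borel subset of the product with another Polish space. It is \emph{coanalytic} if its complement is analytic. A coanalytic set is \emph{complete} if every coanalytic subset of a Polish space is its preimage under some Borel map.
\end{definition}

A complete coanalytic set is not analytic, and so not Borel. By \cite{Ke2}, our definition of completeness agrees with the one by continuous maps on zero-dimensional spaces. We denote by $\mathcal K$ the space of nonempty closed subsets of $\T$ with the Hausdorff metric.

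Fix a map $j\mapsto j^-$ from $\{1,2,\dots\}$ to $\{0,1,\dots\}$ which satisfies $j^-<j$ and takes every value infinitely often. We call $j$ a \emph{child} of $j^-$. This amounts to numbering all finite sequences of natural numbers.

\begin{definition}
A \emph{tree} is a set $T\subset\{0,1,\dots\}$ such that $0\in T$, and $j^-\in T$ whenever $0\ne j\in T$. A \emph{branch} is an infinite sequence $0=j_0,j_1,\dots$ in $T$ with $j_k^-=j_{k-1}$. A tree without branches is \emph{well-founded}. On such a tree the \emph{rank} is defined recursively by
\[
r(j)=\sup\{r(i)+1:\ i\in T,\ i^-=j\},\qquad \sup\emptyset=0.
\]
\end{definition}

Ranks are countable ordinals. The trees form a compact metrizable space under pointwise convergence of their indicator functions. The next lemma is classical; see \cite[Section 27.A]{Ke}.

\begin{lemma}\label{WF}
The well-founded trees form a complete coanalytic set.
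\end{lemma}

The following two lemmas are also standard, and we include their short proofs.

\begin{lemma}\label{HB}
Let $\eps>0$.
\begin{enumerate}
\item[(a)] For $0<\eta<1$ there are finitely many $t_k\in(1-\eta,1)$ and $c_k\in\C$ such that $\sum c_k=1$ and $|\sum c_kt_k^\nu|\le\eps$ for all integers $\nu\ge1$.
\item[(b)] If $G\subset\T$ has nonempty interior and $n\ge0$, there is a smooth $\psi$, vanishing outside $G$, such that $|\int\psi f-\hat f(n)|\le\eps\|f\|_A$ for all $f\in A^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $A^+=\ell^1=c_0^*$, and a nonzero function of $A^+$ cannot vanish on an interval of $(0,1)$ or on an arc of $\T$. By the Hahn--Banach theorem the sequences $(t^\nu)_{\nu\ge0}$, $1-\eta<t<1$, span a dense subspace of $c_0$. So do the sequences $(\int\psi z^\nu)_{\nu\ge0}$. It remains to approximate a coordinate vector and, in (a), to normalize.
\end{proof}

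\begin{lemma}\label{flat}
For every gauge $h$ and $\delta>0$ there is a smooth $L\ge0$ with $\int L=1$, $\|L-1\|_{PM}\le\delta$ and $M_h(\supp L)\le\delta$.
\end{lemma}

\begin{proof}
Take an integer $k\ge2/\delta$ and define $L_i(z)=b_i(z^{N_i})$, $i=1,\dots,k$, successively. First choose a positive integer $N_i$, larger than the previous ones, such that $|\hat L_l(n)|\le1/k$ for $l<i$ and $|n|\ge N_i$. Then choose a smooth $b_i\ge0$ with integral one, supported on an arc so short that $M_h(\supp L_i)\le\delta/k$.

We have $\hat L_i(n)=0$ for $0<|n|<N_i$. So for each $n\ne0$ at most one of the numbers $|\hat L_i(n)|$ exceeds $1/k$, and none exceeds $1$. The function $L=k^{-1}\sum L_i$ has the required properties.
\end{proof}

Our building block is a set on which a given function is close to an analytic polynomial of norm one. It carries two different approximations of the constant $1$.

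\begin{lemma}\label{block}
Let $h$ be a gauge, let $\sigma$ be smooth with $|\sigma|\le1/2$, and let $\mathcal F\subset A$ be relatively compact. Let $0<\eta<1$ and $\delta>0$. Then there are a polynomial
\[
q(z)=\frac1d\sum_{i=1}^d z^{3^iN},
\]
with $N$ as large as we please, a closed set $F\subset\{z\in\T:|\sigma-q|\le\eta\}$ with $M_h(F)\le\delta$, and smooth functions $K,R$ vanishing outside $F$, such that
\begin{enumerate}
\item[(a)] $\|K-1\|_{PM}\le\delta$;
\item[(b)] $R\ge0$ and $\int|\sigma-q|R\le\delta$;
\item[(c)] $\|\Phi R\|_{PM}\le\sup_{a,b}\|\Phi\sigma^a\bar\sigma^b\|_{PM}+\delta$ for $\Phi\in\mathcal F$;
\item[(d)] $|\int\Phi(R-1)|\le\delta$ for $\Phi\in\mathcal F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $t_k,c_k$ from Lemma \ref{HB}(a) with $\eps=\delta/4$. Then fix $d$ so large that
\begin{equation}\label{dchoice}
d^{-1/2}\le\frac\delta4,\qquad
\frac{16}{d\eta^2}\Big(\sum|c_k|+\sup_{\Phi\in\mathcal F}\|\Phi\|_A\Big)\le\frac\delta4.
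\end{equation}
For $w\in\T$ and $|s|\le1/2$ put
\[
Q(w)=\frac1d\sum_{i=1}^dw^{3^i},\qquad
\Pi(s,w)=\prod_{i=1}^d\big(1+\bar sw^{3^i}+s\bar w^{3^i}\big)\ge0.
\]
The sums $\sum e_i3^i$ with $e_i\in\{0,\pm1\}$ are distinct. Hence
\begin{equation}\label{expand}
\Pi(s,w)=1+\sum_{l\in\Gamma}s^{a(l)}\bar s^{\,b(l)}w^l,\qquad a(l)+b(l)\ge1,
\end{equation}
where $\Gamma$ is a finite set of nonzero integers. With respect to the probability density $\Pi(s,\cdot)$ the functions $w^{3^i}$ have mean $s$ and are uncorrelated. Thus
\begin{equation}\label{variance}
\int|Q-s|^2\,\Pi(s,\cdot)\le1/d.
\end{equation}

Let $\chi$ be a smooth function on $\C$ with $0\le\chi\le1$, such that $\chi(u)=1$ for $|u|\le3\eta/4$ and $\chi(u)=0$ for $|u|\ge\eta$. Put $q(z)=Q(z^N)$, $\Pi_t(z)=\Pi(t\sigma(z),z^N)$ and
\[
K^0=\chi(\sigma-q)\sum_kc_k\Pi_{t_k},\qquad R^0=\chi(\sigma-q)\,\Pi_1.
\]

We let $N\to\infty$. For a continuous function $g$ on $\T^2$, the integral of $g(z,z^N)$ over $\T$ tends to the integral of $g$ over $\T^2$. If $1-\eta\le t\le1$ and $\chi(\sigma(z)-Q(w))\ne1$, then $|Q(w)-t\sigma(z)|>\eta/4$. So \eqref{variance} gives, for each such $t$,
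\begin{equation}\label{cutoff}
\begin{split}
\int\big(1-\chi(\sigma-q)\big)\Pi_t&\le\frac{16}{d\eta^2}+o(1),\\
\int|\sigma-q|\,\Pi_1&\le d^{-1/2}+o(1).
\end{split}
\end{equation}
Next, uniformly for $g_l$ in a fixed relatively compact subset of $A$,
\begin{equation}\label{separate}
\Big\|\sum_{l\in\Gamma\cup\{0\}}g_lz^{lN}\Big\|_{PM}\le\max_l\|g_l\|_{PM}+o(1).
\end{equation}
Indeed, the Fourier coefficients of the $g_l$ tend to zero uniformly, and for each $n$ at most one $l$ satisfies $|n-lN|<N/2$. Likewise $\int g_lz^{lN}=o(1)$ uniformly for $l\in\Gamma$. Using \eqref{expand} and the choice of $c_k$, we obtain
\begin{align*}
\Big\|\sum_kc_k\Pi_{t_k}-1\Big\|_{PM}&\le\delta/4+o(1),\\
\|\Phi\Pi_1\|_{PM}&\le\sup_{a,b}\|\Phi\sigma^a\bar\sigma^b\|_{PM}+o(1),\\
\int\Phi(\Pi_1-1)&=o(1),
\end{align*}
uniformly for $\Phi\in\mathcal F$. Together with \eqref{dchoice} and \eqref{cutoff}, this shows that for all large $N$ the functions $K^0,R^0$ satisfy (a)--(d) with $3\delta/4$ in place of $\delta$.

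Fix such an $N$. Take $L$ from Lemma \ref{flat} with a parameter $\delta'\le\delta$, and put
\[
K=K^0L,\qquad R=R^0L,\qquad F=\supp L\cap\{|\sigma-q|\le\eta\}.
\]
The left sides in (a), (c) and (d) change by at most
$\delta'(\|K^0\|_A+\sup_{\mathcal F}\|\Phi R^0\|_A)$.
The change in (b) also tends to zero with $\delta'$, since the probability densities $L$ tend to $1$ weakly as measures. A small enough $\delta'$ completes the proof.
\end{proof}

\section{Uniqueness theorem for absolutely convergent Taylor series}

\begin{theorem}\label{main}
The uniqueness sets for $A^+$ form a complete coanalytic subset of $\mathcal K$. The sequences $\{z_n\}\subset\D$ with $|z_n|\to1$ for which
\begin{equation}\label{decay}
f\in A^+,\quad \lim_{n\to\infty}f(z_n)=0\quad\Longrightarrow\quad f\equiv0
\end{equation}
form a complete coanalytic subset of $\D^{\N}$.

More precisely, for every gauge $h$ there is a Borel map $T\mapsto E_T$ from the space of trees to $\mathcal K$ with the following properties.
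\begin{enumerate}
\item[(i)] If $T$ is infinite, then $M_h(E_T)=0$.
\item[(ii)] If $T$ has a branch, then some $f\in A^+$ with $f(0)\ne0$ vanishes on $E_T$. Its Taylor series can be taken to have Hadamard gaps.
\item[(iii)] If $T$ is well-founded, then $E_T$ is a uniqueness set.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1. The construction.}
Fix a smooth $\theta:\C\to\C$ such that $\theta(u)=u$ for $|u|\le1/4$ and $|\theta(u)|\le\min(|u|,1/2)$ everywhere. Put
\[
\sigma_0=1/4,\qquad F_0=\{z\in\T:|1-z|\le1/4\},
\]
and let $K_0$ be a smooth function with integral one which vanishes outside $F_0$. We define $q_j,F_j,K_j,R_j,\sigma_j$ for $j\ge1$ by induction. They do not depend on any tree.

As soon as $F_0,\dots,F_J$ are known, we choose finitely many \emph{test functions of index $J$}. Namely, let $G$ be an intersection of some of these sets which has nonempty interior, and let $0\le n\le J$. By Lemma \ref{HB}(b), fix a smooth $\psi_{G,J,n}$, vanishing outside $G$, with
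\begin{equation}\label{test}
\Big|\int\psi_{G,J,n}f-\hat f(n)\Big|\le2^{-J}\|f\|_A,\qquad f\in A^+.
\end{equation}

At stage $j\ge1$, let $\mathcal P_j$ be the finite set of products $\psi H_1\cdots H_{j-1}$, where $H_i\in\{1,K_i,R_i\}$ and $\psi$ is $1$, $K_0$ or a test function of index less than $j$. Let $\Sigma_j$ be the set of all products of powers of $\sigma_i$ and $\bar\sigma_i$ with $i<j$, including the constant $1$. It is relatively compact in $A$ by \eqref{powers}. Put
\[
C_j=\sup\{\|\Phi s\|_A:\Phi\in\mathcal P_j,\ s\in\Sigma_j\}\ge1,\qquad n_j=\lceil2^jC_j\rceil.
\]
Both sequences are nondecreasing. Apply Lemma \ref{block} with
\begin{gather*}
\sigma=\sigma_{j^-},\qquad \eta=2^{-j-2},\qquad \delta=4^{-j}/C_j,\\
\mathcal F=\{z^n\Phi s:\ |n|\le n_j,\ \Phi\in\mathcal P_j,\ s\in\Sigma_j\},
\end{gather*}
and with $N$ larger than the degrees of all earlier $q_i$. This gives $q_j,F_j,K_j,R_j$. Finally put
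\[
\sigma_j=\theta\big(2^j(\sigma_{j^-}-q_j)\big).
\]
This function is smooth, $|\sigma_j|\le1/2$, and
\begin{equation}\label{digit}
\sigma_{j^-}=q_j+2^{-j}\sigma_j\qquad\text{on }F_j.
\end{equation}

For $\Phi\in\mathcal P_j$ and $s\in\Sigma_j$, Lemma \ref{block} gives
\begin{align}
\|\Phi s(K_j-1)\|_{PM}&\le2^{-j},\label{e1}\\
\|\Phi sR_j\|_{PM}&\le\sup_{a,b}\|\Phi s\,\sigma_{j^-}^a\bar\sigma_{j^-}^b\|_{PM}+2^{-j},\label{e2}\\
\|\Phi sR_j\,\sigma_j^a\bar\sigma_j^b\|_{PM}&\le2^{-j}\qquad\text{if }a+b\ge1,\label{e3}\\
|\widehat{\Phi H}(n)-\hat\Phi(n)|&\le2^{-j}\qquad\text{if }|n|\le n_j,\ H\in\{1,K_j,R_j\}.\label{e4}
\end{align}
To check \eqref{e3}, note that the $L^1$ norm of the function on the left is at most $C_j2^j\int|\sigma_{j^-}-q_j|R_j$.

For a tree $T$ define
\[
G_J=\bigcap_{j\in T,\ j\le J}F_j,\qquad E_T=\bigcap_{j\in T}F_j.
\]
The continuous function $\prod_{j\in T,\,j\le J}K_j$ vanishes outside $G_J$. By \eqref{e1}, its integral differs from $1$ by less than $1$. Hence $G_J$ has nonempty interior, and $E_T\ne\emptyset$. The map $T\mapsto E_T$ is the pointwise limit of the locally constant maps $T\mapsto G_J$, so it is Borel. Since $M_h(F_j)\le4^{-j}$ for $j\ge1$, property (i) holds.

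\smallskip
\emph{Step 2. Trees with a branch.}
Define numbers $\eps_j\le2^{-j}$ and polynomials $p_j$ by
\begin{equation}\label{pj}
\eps_0=1,\quad p_0=\tfrac14,\qquad
\eps_j=2^{-j}\eps_{j^-},\quad p_j=p_{j^-}-\eps_{j^-}q_j.
\end{equation}
By \eqref{digit} and induction, $p_j=\eps_j\sigma_j$ on $E_T$ for every $j\in T$. Thus
\begin{equation}\label{small}
|p_j|\le\eps_j\quad\text{on }E_T,\qquad j\in T.
\end{equation}
If $j_0,j_1,\dots$ is a branch of $T$, then $p_{j_k}$ converges in $A^+$ to
\[
f=\frac14-\sum_{k=1}^\infty\eps_{j_{k-1}}q_{j_k},
\]
because $\|q_j\|_A=1$. By \eqref{small}, $f$ vanishes on $E_T$. Also $f(0)=1/4$, and the ratio of consecutive positive exponents in this series is at least $3$. This proves (ii).

\smallskip
\emph{Step 3. Mixed products.}
Fix a tree $T$. For a tree $U\subset T$ and $0\le J\le k$ put
\[
\Phi_{J,k}(U)=\prod_{J<j\le k}H_j,\qquad
H_j=\begin{cases}R_j,&j\in U,\\ K_j,&j\in T\setminus U,\\ 1,&j\notin T.\end{cases}
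\]
Then $\Phi_{J,k}(U)\in\mathcal P_{k+1}$. We claim that
\begin{equation}\label{bound}
\|\Phi_{J,k}(U)\,s\|_{PM}\le1+\sum_{J<j\le k}2^{-j}
\end{equation}
whenever $s$ is a product of powers of $\sigma_i$ and $\bar\sigma_i$ with $i\in U$, $i\le k$.

For $k=J$ this holds because $|s|\le1$. Suppose it holds for $k-1$. If $k\notin T$, nothing changes. If $k\in T\setminus U$, then $s\in\Sigma_k$ and we use \eqref{e1}. If $k\in U$ and $s$ contains a factor $\sigma_k$ or $\bar\sigma_k$, we use \eqref{e3}. If $k\in U$ and $s$ contains no such factor, we use \eqref{e2}. In this last case the induction hypothesis applies to $s\,\sigma_{k^-}^a\bar\sigma_{k^-}^b$, because $U$ is a tree and so $k^-\in U$. The claim is proved.

By \eqref{bound} and \eqref{e4}, as $k\to\infty$ the functions $\Phi_{J,k}(U)$ converge weak-star to a pseudomeasure $W_J(U)$ of norm at most $2$, and
\begin{equation}\label{coeff}
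\big|\widehat{W_J(U)}(n)-\widehat{\Phi_{J,k}(U)}(n)\big|\le2^{-k},\qquad |n|\le n_{k+1}.
\end{equation}
It follows that the map $U\mapsto W_J(U)$ is weak-star continuous on the set of trees $U\subset T$. Also, $W_J(U)$ depends only on the elements of $U$ greater than $J$, and
\begin{equation}\label{factor}
W_J(U)=\Phi_{J,k}(U)\,W_k(U),\qquad k\ge J.
\end{equation}

We need the two extreme choices of $U$. For $U=T$ all factors are nonnegative. Hence $W_J(T)$ is a positive measure, supported in every $F_j$ with $j\in T$, $j>J$. By \eqref{coeff}, the mean modulus of its Fourier coefficients over $|n|\le n_{k+1}$ is at most $2^{-k}+C_{k+1}/n_{k+1}$, which tends to zero. So this measure has no atoms.

For $U=\{0\}$ only the factors $K_j$ and $1$ occur. Let $0\le n\le J$, $\psi=\psi_{G_J,J,n}$ and
\[
S_{J,n}=\psi\,W_J(\{0\}).
\]
Summing \eqref{e1} over $j>J$ gives $\|S_{J,n}-\psi\|_{PM}\le2^{-J}$. By \eqref{test},
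\begin{equation}\label{formula}
|\langle S_{J,n},f\rangle-\hat f(n)|\le2^{1-J}\|f\|_A,\qquad f\in A^+.
\end{equation}

\smallskip
\emph{Step 4. Well-founded trees.}
Let $T$ be well-founded and $\alpha=r(0)$. We pass from $U=T$ to $U=\{0\}$ by removing vertices which have no children left. Let $\mathcal M_0$ be the space of complex measures on $E_T$ without atoms. For a countable ordinal $\gamma\ge1$, let $\mathcal M_\gamma$ consist of the weak-star limits in $PM$ of sequences from $\bigcup_{\gamma'<\gamma}\mathcal M_{\gamma'}$. Consider the trees
\[
T^\gamma=\{0\}\cup\{j\in T:r(j)\ge\gamma\}.
\]
We claim that for every $J$, and every $\varphi\in A$ vanishing outside $G_J$,
\begin{equation}\label{synthesis}
\varphi\,W_J(T^\gamma)\in\mathcal M_\gamma.
\end{equation}

For $\gamma=0$ this follows from the properties of $W_J(T)$ found in Step 3. Let $\gamma\ge1$, and suppose the claim holds for all smaller ordinals. Choose a nondecreasing sequence $\gamma_k<\gamma$ with $\sup(\gamma_k+1)=\gamma$, and put
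\[
U_k=T^{\gamma_k}\setminus\{j\in T:\ 1\le j\le k,\ r(j)=\gamma_k\}.
\]
The removed vertices have no children in $T^{\gamma_k}$, so $U_k$ is a tree. It coincides with $T^{\gamma_k}$ beyond $k$. By \eqref{factor}, for $k\ge J$,
\[
\varphi\,W_J(U_k)=\big(\varphi\,\Phi_{J,k}(U_k)\big)\,W_k(T^{\gamma_k}).
\]
The function in parentheses belongs to $A$ and vanishes outside $G_k$. So this pseudomeasure lies in $\mathcal M_{\gamma_k}$.

Every vertex of $T^\gamma$ belongs to all $U_k$, and every other vertex belongs to only finitely many of them. Thus $U_k\to T^\gamma$, and $\varphi W_J(U_k)\to\varphi W_J(T^\gamma)$ weak-star. This proves \eqref{synthesis}.

Since $T^\alpha=\{0\}$, we conclude that
\begin{equation}\label{SJ}
S_{J,n}\in\mathcal M_\alpha,\qquad 0\le n\le J.
\end{equation}
If $f\in A^+$ vanishes on $E_T$, then it is annihilated by $\mathcal M_0$, and by induction by every $\mathcal M_\gamma$. Letting $J\to\infty$ in \eqref{formula}, we get $\hat f(n)=0$ for all $n$. This proves (iii).

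\smallskip
\emph{Step 5. Completeness.}
The family of zero sets is the projection of the Borel set
\[
\{(E,f)\in\mathcal K\times A^+:\ f\ne0,\ f|_E=0\}.
\]
So the family of uniqueness sets is coanalytic. It is complete by (ii), (iii) and Lemma \ref{WF}.

The set of sequences in the theorem is coanalytic for the same reason. By \cite[Theorem 12.13]{Ke} there are Borel maps $d_n:\mathcal K\to\T$ such that $\{d_n(E)\}$ is a dense subset of $E$ for every $E$. We may assume that each map occurs infinitely often in this list. For $z_n=(1-1/n)d_n(E)$ and $f\in A^+$, we have $f(z_n)\to0$ if and only if $f|_E=0$. So \eqref{decay} holds for this sequence exactly when $E$ is a uniqueness set, and completeness follows.
\end{proof}

Let us note three consequences of the construction.

First, there are only countably many finite trees, so the infinite well-founded trees do not form an analytic set. Hence every Borel, or even analytic, sufficient condition for uniqueness misses some uniqueness set with $M_h(E)=0$. Every such necessary condition is satisfied by some set with $M_h(E)=0$ on which a nonzero lacunary series from $A^+$ vanishes.

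Second, let $T$ be well-founded and contain infinitely many children of $0$. By \eqref{small}, the corresponding polynomials $q_j$ tend to $1/4$ uniformly on $E_T$. Therefore
\[
\Big|\int d\mu\Big|\le4\sup_{n\ge1}\Big|\int z^n\,d\mu\Big|
\]
for every complex measure $\mu$ on the uniqueness set $E_T$. For a subset of $\D\setminus\{0\}$, such an inequality with some constant, for finitely supported measures, is equivalent to being a zero set \cite[Theorem 3.1]{ACP}. So that criterion fails on the circle even if all measures are allowed.

Third, for any tree $T$ the pseudomeasure $S_{2,0}$ is supported in $E_T$, and it is nonzero by \eqref{formula}. By \eqref{e1} it is a norm limit of smooth functions, so its Fourier coefficients tend to zero. Thus every $E_T$ is a set of multiplicity for trigonometric series.

\section{De-noising problem for stable systems}

Suppose that the points $z_n$ are given and that we observe
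\begin{equation}\label{data}
X_n=f(z_n)+\xi_n,\qquad n=1,2,\dots
\end{equation}
Throughout this section the $\xi_n$ are independent complex random variables with mean zero and a common distribution, which is absolutely continuous with respect to area. When $|z_n|=1$, the quantities \eqref{data} are measurements of the frequency response of the system.

\begin{definition}
A functional $S$ on a class of functions is \emph{restorable} if there is a Borel function $\Psi$ on $\C^{\N}$ such that, for every $f$ in the class, $\Psi(X_1,X_2,\dots)=S(f)$ with probability one. A sequence $\{z_n\}$ in the closed disk is \emph{de-noising} if all Taylor coefficients are restorable on $A^+$.
\end{definition}

We recall Kakutani's theorem \cite{Kk} in the case of Gaussian noise. The distributions of the data \eqref{data} for two functions $f$ and $g$ are equivalent if $\sum|f(z_n)-g(z_n)|^2<\infty$, and orthogonal otherwise. For a linear class this leads, as in \cite{V}, to the condition
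\begin{equation}\label{kak}
\sum_{n=1}^\infty|f(z_n)|^2=\infty\qquad\text{for every }f\ne0\text{ in the class.}
\end{equation}
Pairwise orthogonality does not in general make restoration possible, even for a linear class of signals; see \cite[Theorem 1.1]{LPP}. For separable Banach spaces it does, by a classical theorem of Banach.

\begin{theorem}\label{principle}
Let $\mathcal X$ be a separable Banach space of functions on which the functionals $\ell_n(f)=f(z_n)$ are bounded. If the noise has finite variance and \eqref{kak} holds, then every $S\in\mathcal X^*$ is restorable. In particular, for Gaussian noise a sequence in the closed disk is de-noising if and only if \eqref{kak} holds for $A^+$.
\end{theorem}

\begin{proof}
Identify the dual of $\mathcal X\oplus\ell^2$ with $\mathcal X^*\oplus\ell^2$ by the bilinear pairing. Let $V$ be the linear space of pairs $(S,a)$ for which there is a Borel function $\Psi$ such that, for every $f\in\mathcal X$,
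\[
\Psi(X_1,X_2,\dots)=S(f)+\sum_n a_n\xi_n\qquad\text{almost surely.}
\]
It contains the pairs $(\ell_n,e_n)$, where $e_n$ are the coordinate vectors.

Suppose that $(S_k,a^k)\in V$ converge weak-star to $(S,a)$. By Mazur's theorem, after passing to convex combinations of the tails, we may assume that $\|a^k-a\|_2\le2^{-k}$. Then $\sum_n a_n^k\xi_n\to\sum_n a_n\xi_n$ almost surely. Take for $\Psi$ the limit of the corresponding functions $\Psi_k$ where it exists, and $0$ elsewhere. This shows that $(S,a)\in V$.

A weak-star sequentially closed subspace of the dual of a separable Banach space is weak-star closed \cite[Chapter VIII]{B}. If $(f,b)\in\mathcal X\oplus\ell^2$ is annihilated by $V$, then $f(z_n)=-b_n$ for all $n$, so $f=0$ and $b=0$ by \eqref{kak}. Hence $V$ is the whole dual, and it contains every pair $(S,0)$. The necessity of \eqref{kak} in the last assertion follows from Kakutani's theorem.
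\end{proof}

For $A^+$ and points of the open disk the situation is simple. There $\ell_n\in c_0$, and under \eqref{kak} the pairs $(\ell_n,e_n)$ span a norm dense subspace of $c_0\oplus\ell^2$. So, for noise with finite variance, each Taylor coefficient is the almost sure limit of a single sequence of finite linear combinations of the data. For points of the circle this is false, and we need to count the limits.

\begin{definition}
A \emph{statistic} is a family of complex random variables $Y(f)$, $f\in A^+$, defined on the probability space of the noise. It is of \emph{class} $0$ if $Y(f)=\Psi(X_1,\dots,X_n)$ for some $n$ and some Borel function $\Psi$, both independent of $f$. It is of class $\beta\ge1$, where $\beta$ is a countable ordinal, if there are statistics $Y_k$ of classes less than $\beta$ such that $Y_k(f)\to Y(f)$ in probability for every $f$. A functional $S$ can be \emph{restored by $\beta$ limits} if $Y(f)=S(f)$ is a statistic of class $\beta$.
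\end{definition}

Thus restoration by one limit means that there is a consistent sequence of estimators, linear or not.

\begin{theorem}\label{noise}
Let the noise be independent, identically distributed and absolutely continuous, with mean zero.
\begin{enumerate}
\item[(a)] The de-noising sequences on the circle do not form a Borel, or even an analytic, subset of $\T^{\N}$. For Gaussian noise they form a complete coanalytic set.
\item[(b)] For every countable ordinal $\beta\ge1$ there is a de-noising sequence on the circle for which all Taylor coefficients of $f\in A^+$ can be restored by $\beta+1$ limits, while $f(0)$ cannot be restored by $\beta$ limits. The sequence does not depend on the distribution of the noise.
\end{enumerate}
\end{theorem}

\begin{proof}
We fix any gauge and keep the notation of Section 3.

\smallskip
\emph{Step 1. Restoration.}
Let $T$ be well-founded with $r(0)=\alpha$, and let $E^*$ be the perfect kernel of $E_T$. Since $E_T\setminus E^*$ is countable, $E^*$ carries every measure from $\mathcal M_0$. It is nonempty, since $\mathcal M_0\ne\{0\}$ by \eqref{formula} and \eqref{SJ}. Let $Z\subset E_T$ be a countable set whose closure contains $E^*$, and let $\{z_n\}$ run through $Z$, taking each value infinitely often.

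Given $\mu\in\mathcal M_0$, choose finitely supported measures $\mu_k$ on $Z$ such that $\int g\,d\mu_k\to\int g\,d\mu$ for all continuous $g$. In the finite sum $\int f\,d\mu_k$, replace each value $f(\zeta)$ by the average of $m_k$ observations made at $\zeta$. The resulting error does not depend on $f$. By the law of large numbers we can choose $m_k$ so that this error exceeds $2^{-k}$ with probability at most $2^{-k}$. These statistics of class $0$ converge almost surely to $\int f\,d\mu$.

So the functionals from $\mathcal M_0$ can be restored by one limit. By induction, those from $\mathcal M_\gamma$ can be restored by $1+\gamma$ limits. By \eqref{formula} and \eqref{SJ}, each Taylor coefficient can be restored by $1+\alpha+1$ limits. All the limits used here are almost sure ones, so the coefficients are restorable and $\{z_n\}$ is de-noising.

\smallskip
\emph{Step 2. Proof of \textup{(a)}.}
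To an arbitrary tree $T$ assign the sequence $z_n=d_n(E_T)$, where $d_n$ are the maps from the end of the proof of Theorem \ref{main}. This assignment is Borel. If $T$ is well-founded, the sequence is de-noising by Step 1. If $T$ has a branch, some nonzero function gives the same data as the zero function, so the sequence is not de-noising. The first assertion now follows from Lemma \ref{WF}. The second follows from Theorem \ref{principle}, since condition \eqref{kak} is coanalytic.

\smallskip
\emph{Step 3. The sequence for \textup{(b)}.}
Write $\beta=1+\alpha$. We build a tree $T$ by attaching labels to vertices. The vertex $0$ gets the label $\alpha$. A vertex with label $0$ has no children in $T$. A vertex with label $\gamma>0$ keeps all its children, and in their natural order they get nondecreasing labels $\gamma_k<\gamma$ with $\sup(\gamma_k+1)=\gamma$. Then $T$ is well-founded and the labels are the ranks.

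Every nonempty relatively open subset of $E^*$ is uncountable. So we can choose, one point at a time, a countable dense set $Z\subset E^*$ which is independent: no product $\zeta_1^{k_1}\cdots\zeta_m^{k_m}$ of its distinct points, with integer exponents not all zero, equals $1$. Let $\{z_n\}$ run through $Z$, taking each value infinitely often. By Step 1 this sequence is de-noising, and $\beta+1$ limits suffice.

For the lower bound we define locally convex topologies $\tau_\gamma$ and seminorms $\|\cdot\|_\gamma$ on $A^+$, for $0\le\gamma\le\alpha$. The topology $\tau_\gamma$ is generated by the seminorms $|f(\zeta)|$, $\zeta\in Z$, and $\|f\|_{\gamma'}$, $\gamma'<\gamma$. The seminorm $\|\cdot\|_\gamma$ is the Minkowski functional of the $\tau_\gamma$-closure of the unit ball $B$ of $A^+$.

Clearly $\|\cdot\|_\gamma\le\|\cdot\|_A$. Each seminorm generating $\tau_\gamma$ is at most $1$ on $B$, hence on its closure, and so it is dominated by $\|\cdot\|_\gamma$. The use of such a hierarchy to determine Baire classes is known in functional analysis; compare \cite{SR}.

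\smallskip
\emph{Step 4. A continuity property of statistics.}
Let $Y$ be of class $1+\gamma$, and put
\[
\Lambda(f)=\mathbf E\arctan\operatorname{Re}Y(f).
\]
We claim that there is a set $\Omega\subset A^+$, residual in the norm topology, such that the restriction of $\Lambda$ to $\Omega$ is $\|\cdot\|_\gamma$-continuous.

We use induction on $\gamma$. We have $\Lambda=\lim\Lambda_k$ pointwise, where each $\Lambda_k$ corresponds to a statistic of class $0$, or of class $1+\gamma'$ with $\gamma'<\gamma$. For a statistic of class $0$, $\Lambda_k$ is a continuous function of finitely many values $f(z_n)$, because it is the convolution of a bounded function with an integrable density. Together with the induction hypothesis, this gives a residual set $\Omega_0$ such that the restrictions of all $\Lambda_k$ to $\Omega_0$ are $\tau_\gamma$-continuous. The sets
\[
D_{i,k}=\{f\in\Omega_0:\ |\Lambda_l(f)-\Lambda_k(f)|\le1/i\ \text{ for all }l\ge k\}
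\]
are relatively closed in $\Omega_0$ for $\tau_\gamma$, and hence for the norm. For each $i$ they cover $\Omega_0$. By Baire's theorem, the union over $k$ of their relative norm interiors is residual. Let $\Omega$ be the intersection of these unions over $i$.

Fix $f\in\Omega$ and $i$. For some $k$ and $\rho>0$ we have $\Omega_0\cap(f+\rho B)\subset D_{i,k}$. The set on the left is norm dense in $f+\rho B$, so its $\tau_\gamma$-closure contains every $g$ with $\|g-f\|_\gamma<\rho$. If such a $g$ lies in $\Omega$, it therefore lies in $D_{i,k}$, and
\[
|\Lambda(g)-\Lambda(f)|\le2/i+|\Lambda_k(g)-\Lambda_k(f)|.
\]
The last term tends to zero with $\|g-f\|_\gamma$. Since $i$ is arbitrary, the claim follows.

\smallskip
\emph{Step 5. An estimate of the seminorms.}
For $f\in A^+$ put
\[
[f]=\inf\{\|\varphi\|_A:\ \varphi\in A,\ \varphi=f\text{ on }E^*\}.
\]
We claim that
\begin{equation}\label{lower}
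\|fp_j\|_\gamma\le\eps_j[f],\qquad f\in A^+,\quad j\in T,\quad r(j)\ge\gamma.
\end{equation}
For $j=0$ this says that $\|f\|_\gamma\le4[f]$.

Let $\gamma=0$. For distinct $\zeta_1,\dots,\zeta_m\in Z$, the vectors $(\zeta_1^n,\dots,\zeta_m^n)$, $n\ge0$, are dense in $\T^m$ by Kronecker's theorem. Their convex combinations are dense in the closed polydisk. Hence every $g\in A^+$ with $|g|\le1$ on $Z$ lies in the $\tau_0$-closure of $B$. Thus $\|g\|_0\le\sup_{E^*}|g|$, and \eqref{lower} follows from \eqref{small}.

Let $1\le\gamma\le r(j)$, and suppose \eqref{lower} holds for all $\gamma'<\gamma$. Take $\varphi\in A$ equal to $f$ on $E^*$, and let $i\to\infty$ through the children of $j$. Let $g_i\in A^+$ be the part of the Fourier series of $\varphi q_i$ with nonnegative frequencies. Then $\|g_i\|_A\le\|\varphi\|_A$. The lowest exponent in $q_i$ tends to infinity, so
\[
[fq_i-g_i]\le\|\varphi q_i-g_i\|_A\to0.
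\]
By \eqref{pj},
\[
fp_j-\eps_jg_i=fp_i+\eps_j(fq_i-g_i).
\]
For each $\gamma'<\gamma$ we have $r(i)\ge\gamma'$ for all large $i$, and the induction hypothesis gives
\[
\|fp_j-\eps_jg_i\|_{\gamma'}\le\eps_i[f]+4\eps_j[fq_i-g_i]\to0.
\]
Since $|g(\zeta)|\le\|g\|_0$ for $\zeta\in Z$, it follows that $\eps_jg_i\to fp_j$ in $\tau_\gamma$. Hence $\|fp_j\|_\gamma\le\eps_j\|\varphi\|_A$, and \eqref{lower} is proved.

\smallskip
\emph{Step 6. End of the proof of \textup{(b)}.}
Let $u_n=(1-z)^n$. Since $E^*\subset F_0$, we have $u_n=(\theta(1-z))^n$ on $E^*$. By \eqref{lower} and \eqref{powers},
\[
\|u_n\|_\alpha\le4[u_n]\to0,\qquad\text{while}\quad u_n(0)=1.
\]
Suppose that $f(0)$ could be restored by $\beta=1+\alpha$ limits. By Step 4, the restriction of $\operatorname{Re}f(0)$ to some residual set $\Omega$ would be $\|\cdot\|_\alpha$-continuous. By Baire's theorem there is $f\in\Omega$ with $f+u_n\in\Omega$ for all $n$. Letting $n\to\infty$, we get $\operatorname{Re}f(0)+1=\operatorname{Re}f(0)$, a contradiction.
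\end{proof}

\end{document}
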